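# Nonmyopic Value of Information with Subpolynomial Dependence on the Number of Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Must information gathering become expensive when there are many decisions to choose from? Known guarantees for submodular surrogates grow linearly with the number $m$ of decisions, or with their overlap. We determine the right dependence for independent tests. For arbitrary bounded utilities, a polynomial-time policy comes within $\varepsilon$ of the best adaptive $k$-test policy using
$$(k\ln(2m)/\varepsilon)^{O(1)}\exp\big(5\sqrt{\ln m\,\ln k}\big)$$
tests, followed by at most that many evaluations of individual decisions. If a decision can be evaluated by a few ordinary tests, as in path validation, this gives an ordinary testing policy. The exponent $1/2$ of $\ln m$ is optimal unless NP has randomized quasi-polynomial algorithms. Under the hypergraph Dense versus Random conjecture, the constant 5 cannot be replaced by $1/5$. When decisions cannot be evaluated at all, we still obtain a sublinear dependence, $m^{2/3}$. The algorithms extend to tests correlated through a latent variable of bounded entropy.

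## 1 Introduction

A robot with a large library of motion plans must find one that works. Each collision check is expensive, each bears on many plans, and many plans may be acceptable at once. A few well-chosen checks may suffice even when no single check changes which plan looks best. The same difficulty arises in choosing a treatment or a conservation action. We ask how many more tests an efficient planner needs than an optimal one, as the number of decisions grows.

**Related work** Value of information [1] is intractable to optimize in general [2]. Javdani et al. [3] study it through *Decision Region Determination* (DRD), in which acceptable decisions correspond to overlapping regions. The DIRECT algorithm of Chen et al. [4] combines one adaptive submodular [5] objective per region by a Noisy-OR, a construction also used in [6, 7]. Its stated approximation ratio is $2m\ln(1/p_{\min})+1$, where $p_{\min}$ is the least probability of an outcome vector. Here $m$ can be replaced by the number of colors in a coloring of the overlap graph. Later bounds [8] remain linear in an overlap parameter.

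For independent tests, BISECT [9] computes the Noisy-OR efficiently but inherits its ratio. The guarantees of [7, 10] for DNF evaluation are linear in the number of terms or exponential in their width. Testing influential variables gives guarantees for predicting one Boolean function [12, 13].

We borrow several tools: the resampling argument of O'Donnell et al. [11], influences of smoothed functions [13], and sparse sampling [18]. Querying heavy variables and guessing a few others has precedents in cryptography [14, 15] and in dense subgraph algorithms [17]. Haitner, Nukrai and Yogev [16] prove a trade-off of the same shape as ours for a restricted class of random-oracle arguments, whose verifiers make few, nonadaptive queries. Our utilities may depend on all tests in any way.

**Our contributions** We replace the linear dependence on $m$ by a subpolynomial one whenever decisions can be evaluated and $k=m^{o(1)}$ (Theorem 4 and Corollary 5). The bound depends mainly on the *average* overlap of the decisions. We prove matching conditional lower bounds (Theorems 8 and 9). Without evaluations we prove a bound of order $m^{2/3}$ (Theorem 6), to our knowledge the first sublinear bound for arbitrary utilities. We do not know whether that case also admits a subpolynomial bound. All results are for unit costs and additive error, and their dependence on $k$ is superlinear.

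## 2 Background and Problem Statement

**Value of information with independent tests.** There are $n$ tests with independent outcomes $X_1,\dots,X_n$ in finite sets, a hidden state $Y$, a set $\mathcal D$ of $m$ decisions, and a utility $u(y,d)\in[0,1]$. In unit time we can sample any $X_t$, sample $Y$ given a full outcome vector $x$, or compute $u$. Write $U_d(x)=\mathbb E[u(Y,d)\mid X=x]$.

Let $\mathrm{OPT}_k$ be the largest expected utility of a policy that adaptively performs at most $k$ tests and then decides. Throughout, $k\ge2$, $0<\varepsilon\le1/2$ and $\kappa=k\ln(2m)/\varepsilon$.

We are given $\mu\in[1,m]$ with $\mu\ge\mathbb E\sum_d u(Y,d)$. The choice $\mu=m$ is always valid. In DRD, $Y=X$ and $u(x,d)$ indicates membership in region $\mathcal R_d$. Then $\mu$ need only bound the average number of regions containing $X$, which is at most the number of colors used by DIRECT.

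**Evaluating decisions.** A *shortlist policy* performs tests and returns $\mathcal L\subseteq\mathcal D$. Its value is $\mathbb E\max_{d\in\mathcal L}u(Y,d)$, which is attained by trying the listed decisions and keeping the best.

An instance is *$w$-checkable* if each $U_d$ is computed by a known adaptive procedure with at most $w$ tests. For example, the validity of a path with $w$ edges is $w$-checkable. Checking every decision takes $mw$ tests.

**Influence.** Let $E_t$ average a function over its $t$-th coordinate. Put $D_t=\mathrm{Id}-E_t$ and $D_S=\prod_{t\in S}D_t$. For a family $h=(h_d)_{d\in\mathcal D}$ of real functions of the outcomes, define its *mass* and *influences* by
$$M(h)=\sum_d\mathbb E\,h_d^2,\qquad I_t(h)=M(D_th),\qquad I(h)=\sum_tI_t(h).$$
For observations $\psi$, let $h|\psi$ be the restricted family on the unobserved tests.

Finally, let $\|h\|_k$ be the maximum of $\mathbb E[\sigma h_d(X)]$ over policies that perform at most $k$ tests and output a decision $d$ and a sign $\sigma$. Randomization does not increase this maximum. In particular, $\|h\|_0=\max_d|\mathbb E h_d|$.

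## 3 The Sweep-and-Pivot Algorithm

We build a shortlist in rounds, each of which closes a fixed fraction of the remaining gap to $\mathrm{OPT}_k$. Proofs are in Appendices B and C.

**Peeling off a test** Whatever a policy gains from testing can also be detected in a derivative of the utilities.

**Lemma 1.** *For every family $h$:*

*(a) $\|h\|_k\le\sqrt{M(h)}$.*

*(b) $\|h\|_k\le\mathbb E\,\|h|\psi\|_k$, where $\psi$ is produced by any adaptive testing procedure.*

*(c) $\|h\|_k\le\|h\|_0+k\max_t\|D_th\|_k$.*

Each use of (c) costs a factor $k$. Before using it, we perform all influential tests, so that every derivative has much smaller mass. After $r$ steps, (a) makes the remainder negligible. The total cost is roughly $k^{O(r)}\mu^{1/r}$, which we balance by the choice of $r$.

**Smoothing and sweeping** Let $\tilde X$ be obtained from $X$ by resampling each coordinate independently with probability $p$, and let $\mathsf T g(x)=\mathbb E[g(X)\mid\tilde X=x]$. We can observe $\tilde X_t$ by performing test $t$ and adding the noise ourselves. Call $h$ *$G$-smooth* if each $h_d$ equals $\mathsf Tg_d$ for some $|g_d|\le G$.

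A *sweep* of $h$ at threshold $\theta$ repeatedly observes a test with $I_t(h|\psi)\ge\theta$, until none remains. All comparisons of a mass or influence with a threshold are approximate. The answer to "is it at least $\theta$?" is yes if the quantity is at least $\theta$, no if it is below $\theta/2$, and arbitrary otherwise.

**Lemma 2.** *(a) A sweep performs at most $2I(h)/\theta$ tests in expectation. Even if it is stopped early, $\mathbb E M(h|\psi)=M(h)$.*

*(b) If $h$ is $G$-smooth, then $h|\psi$ is $G$-smooth and $D_th$ is $2G$-smooth. If it has $m'$ nonzero members, then $I(h)\le m'G^2/p$, and for every $W\ge1/p$,*
$$I(h)\le W M(h)+m'G^2We^{-2pW}.$$

**One round** Set $\delta=\varepsilon/7$, $p=\delta/k$, and
$$r=1+\Big\lfloor\min\Big\{\sqrt{\tfrac{\ln\mu}{\ln k}},\ \tfrac{\ln\mu}{\ln\kappa}\Big\}\Big\rfloor,\qquad K=(2k)^r,\qquad \zeta=\frac\delta K,\qquad \rho=2k^2\Big(\frac{\mu}{\delta^2}\Big)^{1/r}.$$
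Choose $W\ge1/p$ with $m4^rWe^{-2pW}\le\zeta^2$. Since $r\le\kappa$, we can take $W=\kappa^{O(1)}$. Put $L=\lceil4W\rho/\zeta\rceil$.

Condition on everything observed in earlier rounds, and let $\mathcal L$ be the current shortlist. Define
$$e_d(x)=\mathbb E\Big[\big(u(Y,d)-\max_{d'\in\mathcal L}u(Y,d')\big)_+\,\Big|\,X=x\Big],\qquad f_d=\mathsf Te_d,$$
where the empty maximum is 0. The round uses a fresh noisy copy $\tilde X$ of the remaining outcomes. It is skipped unless $M(f)\ge\zeta^2$.

The round maintains observations $\psi$, a set $S$ of *pivots*, and a subset $A\subseteq S$ of *simulated* pivots, all initially empty. It alternates two operations.

1. **Sweep.** Let $h=(D_Sf)|\psi$, and find $\hat M\in[M(h),2M(h)]$. Sweep $h$ at threshold $\hat M/\rho$, beginning with the newest pivot if there is one. For a simulated pivot, record a private sample from its prior instead of testing it. The sweep *fails* if it needs more than $L$ observations, in which case it is cut off, or if its final mass is at least $\hat M/\zeta$.

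2. **Choose.** Either stop and add a decision $d$ to $\mathcal L$, or add a pivot $v$ to $S$ and choose whether it is simulated. Adding $v$ is allowed only if the sweep did not fail, $|S|<r-1$, and $v$ is unobserved with $I_v((D_Sf)|\psi)\ge\zeta^2$.

The newest pivot is a legitimate first test, because its influence equals $M(h)$.

The reward for stopping with $d$ is $\mathbb E[f_d\mid\psi\setminus A]$, where $\psi\setminus A$ omits the simulated outcomes. Its expectation is the increase in the value of the shortlist. Thus a round is a Markov decision process with at most $r$ choices. Let $V$ be its optimal value.

**Lemma 3.** $\;KV\ge\|f\|_k-2\delta-\delta\sqrt{M(f)/\mu}$.

Although there may be $n^{r-1}$ pivot sequences, few of them retain appreciable mass. Appendix B uses this to attain reward $V-\zeta$ in polynomial time. The full algorithm runs $\lceil K\ln(1/\delta)\rceil$ rounds.

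**Theorem 4.** *Sweep-and-Pivot runs in time $\mathrm{poly}(n,m,k,1/\varepsilon)$ and returns a shortlist of value at least $\mathrm{OPT}_k-\varepsilon$. The number of tests and the length of the shortlist are both at most*
$$B=\kappa^{O(1)}\exp\big(5\sqrt{\ln\mu\,\ln k}\big).$$

In particular, $B\le\mu^\gamma k^{O(1/\gamma)}\kappa^{O(1)}$ for every $\gamma>0$.

**Corollary 5.** *On a $w$-checkable instance, a polynomial-time policy performs at most $(w+1)B$ tests and makes one decision of expected utility at least $\mathrm{OPT}_k-\varepsilon$.*

*If a $w$-checkable DRD instance can always be solved with $k$ tests, it can be solved efficiently and without error using $2(w+1)B$ tests in expectation. Here $\varepsilon=1/2$ and $\mu$ is the maximum overlap.*

**Deciding without evaluations** In general, the utility of a decision may remain uncertain after any affordable number of tests. One pivot per round still gives a polynomial saving in $m$.

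**Theorem 6.** *For arbitrary utilities, a policy running in time $\mathrm{poly}(n,m,k,1/\varepsilon)$ performs at most $m^{2/3}\kappa^{O(1)}$ tests and makes one decision of expected utility at least $\mathrm{OPT}_k-\varepsilon$.*

**Correlated tests** Suppose the tests are only conditionally independent given a finite latent variable $Z$. Assume that the distributions of $Z$ and of each $X_t$ given $Z$ are explicit, and that $Y$ can be sampled given $(Z,X)$. This includes naive Bayes models and the explicit hypothesis tables of [3, 4]. Reducing correlation by conditioning, as in [20], gives the following.

**Corollary 7.** *In this model, Theorem 4 with $\mu=m$ and Theorem 6 hold with error $2\varepsilon$. If $B'$ is the original test bound, the expected number of additional tests is at most $H(Z)(B'+k)^2/(2\varepsilon^2)$, where $H$ is entropy in nats.*

## 4 Lower Bounds

Say that an algorithm has *budget* $B$ if it performs at most $B$ tests and lists at most $B$ decisions. This includes ordinary policies with $B$ tests. Both bounds use independent tests and $0/1$ utilities. The first adapts Micali's construction of computationally sound proofs [19].

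**Theorem 8.** *Fix $0<\gamma<1/2$. Consider $w$-checkable instances with $\mathrm{OPT}_k=1$ and $k,w\le\exp((\ln m)^\gamma)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized quasi-polynomial-time algorithm attains value $1/2$ on all of them with budget $\exp((\ln m)^{1/2-\gamma})$.*

The second uses the hypergraph Dense versus Random conjecture [17, Conjecture 1.5], taken against randomized algorithms. Fix constants $s$ and $0<\beta<\alpha<s-1$, and let $k^{1+\beta}\le n^{(1+\alpha)/2}$. The conjecture says that polynomial time does not suffice to distinguish, with high probability, between

- a random $s$-uniform hypergraph on $n$ vertices with edge probability $n^{\alpha-s+1}$, and
- an adversarial one in which some $k$ vertices induce average degree $k^\beta$.

**Theorem 9.** *Under this conjecture, for every constant $c$, no randomized polynomial-time algorithm attains $\mathrm{OPT}_k-1/4$ with budget*
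$$(k\ln m)^c\exp\big(\tfrac15\sqrt{\ln m\,\ln k}\big),$$
*even on $O(1)$-checkable instances.*

## 5 Conclusion

For independent tests and decisions that can be evaluated, the price of efficient nonmyopic planning is $\exp(\Theta(\sqrt{\ln m\ln k}))$, up to factors polynomial in $\kappa$ and subject to the stated conjecture. The linear factor of the Noisy-OR is therefore avoidable, but under a standard complexity assumption no efficient surrogate can make it polylogarithmic. The main question left open is whether Theorem 6 can be improved to the bound of Theorem 4.

## References

[1] R. A. Howard. Information value theory. *IEEE Trans. Systems Science and Cybernetics*, 1966.

[2] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

[3] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa. Near optimal Bayesian active learning for decision making. In *AISTATS*, 2014.

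[4] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015.

[5] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[6] A. Guillory and J. Bilmes. Simultaneous learning and covering with adversarial noise. In *ICML*, 2011.

[7] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *SODA*, 2014.

[8] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 2020.

[9] S. Choudhury, S. Javdani, S. Srinivasa, and S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. In *NIPS*, 2017.

[10] S. R. Allen, L. Hellerstein, D. Kletenik, and T. Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673, 2013.

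[11] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

[12] G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. In *SODA*, 2021.

[13] G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In *NeurIPS*, 2020.

[14] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

[15] A. Chiesa and E. Yogev. Barriers for succinct arguments in the random oracle model. In *TCC*, 2020.

[16] I. Haitner, D. Nukrai, and E. Yogev. Lower bound on SNARGs in the random oracle model. In *CRYPTO*, 2022.

[17] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *SODA*, 2017. arXiv:1611.07866.

[18] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

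[19] S. Micali. Computationally sound proofs. *SIAM J. Computing*, 2000.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$, $k$ | numbers of tests, decisions, and benchmark tests |
| $\mu$ | bound on the expected total utility (average overlap) |
| $\kappa$ | $k\ln(2m)/\varepsilon$ |
| $E_t$, $D_t$, $\mathsf T$ | averaging, derivative, and noise operators |
| $M$, $I_t$, $I$ | mass, influence, and total influence |
| $\psi$, $S$, $A$ | observations, pivots, and simulated pivots |
| $r$, $L$ | limits on sweeps per round and observations per sweep |

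## B Efficient Computation

The choice of $r$ gives
$$\kappa^r\le\kappa\mu,\qquad k^{r^2}\le k^2\mu^2. \tag{1}$$
Hence $\kappa^{O(r)}$ and $\zeta^{-O(r)}$ are polynomial in $m$, $k$ and $1/\varepsilon$.

**Estimation.** For fixed $x$, inclusion–exclusion and the sampling oracles give an unbiased estimate of $D_Sf_d(x)$ of magnitude at most $2^{|S|}$. The product of two independent estimates is unbiased for its square. Thus every mass or influence is the mean of a sampleable variable of magnitude at most $m4^r$.

All required accuracies are inverse polynomial. By Hoeffding's inequality, polynomially many samples make all estimates in a run accurate with probability at least $1-\delta$. We analyze the run in which estimates are clipped to their permitted error ranges, and enforce its time and test bounds. The actual run loses at most $\delta$ more. Estimates use private randomness, so they reveal nothing about unobserved outcomes.

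**Planning.** We use sparse sampling [18], with fresh samples at each actual choice. There are at most $2n+m$ actions. For each action, average $J=\lceil r^2\ln(2n+m)/\zeta^2\rceil$ independent samples:

- For stopping, use an unbiased sample of the reward in $[0,1]$.
- For a pivot, simulate the next sweep and recursively estimate the value of the resulting state.

Let $\hat Q(a)$ be the average for action $a$. Choose a maximizing action $\hat a$, and use $\hat V=\hat Q(\hat a)$ as the estimated value of the state.

By induction and convexity of the maximum, $\mathbb E\hat V$ is at least the optimal value of the state. Put $\bar Q(a)=\mathbb E\hat Q(a)$. Hoeffding's lemma gives
$$\mathbb E\max_a\big(\hat Q(a)-\bar Q(a)\big)\le\sqrt{\ln(2n+m)/(2J)}\le\zeta/r,$$
so $\mathbb E\bar Q(\hat a)\ge\mathbb E\hat V-\zeta/r$. By a second induction, the planner earns at least $\mathbb E\hat V-i\zeta/r$ when at most $i$ choices remain. It therefore earns at least $V-\zeta$ in a round.

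**Size of the look-ahead tree.** Every sweep starts from a family $h$ with $\zeta^2/2\le M(h)\le m$. If it ends at $h'$ without failing, Lemma 2(b) gives
$$\sum_vM(D_vh')=I(h')\le W\hat M/\zeta+\zeta^2\le3WM(h)/\zeta.$$
Each allowed pivot $v$ starts $2J$ simulated sweeps, each with initial mass $M(D_vh')$. The total initial mass therefore grows by a factor at most $6JW/\zeta$ per level. So the tree contains at most
$$r\,(2m/\zeta^2)\,(6JW/\zeta)^r$$
sweeps. This is polynomial by (1), $r\le\kappa$, and the inequality $(\ln x)^r\le r!\,x$ for $x\ge1$.

## C Proofs

We repeatedly use that, after any adaptive testing procedure, the unobserved outcomes remain independent with their prior distributions. Policies never repeat a test.

### C.1 Proof of Lemma 1

For (a), $\mathbb E[\sigma h_d]\le\mathbb E\max_d|h_d|\le\sqrt{M(h)}$.

For (b), an optimal policy for $h$ induces, given $\psi$, a policy for $h|\psi$ with at most $k$ tests.

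For (c), consider a deterministic policy with at most $j\le k$ tests whose first test is $t$. Split its value as
$$\mathbb E[\sigma h_d]=\mathbb E[\sigma E_th_d]+\mathbb E[\sigma D_th_d]. \tag{2}$$
The first term is the value on $h$ of the policy that uses a private independent sample in place of $X_t$. That policy performs at most $j-1$ tests. Hence
$$\|h\|_j\le\|h\|_{j-1}+\max_t\|D_th\|_k.$$
Sum over $j=1,\dots,k$. ∎

### C.2 Proof of Lemma 2

(a) Observing $t$ preserves, in expectation, the mass and every $I_{t'}$ with $t'\ne t$. It therefore reduces the expected total influence by $I_t\ge\theta/2$. Total influence is nonnegative, so both claims follow by summing over the at most $n$ steps.

(b) We have $\mathsf T=\prod_t((1-p)\mathrm{Id}+pE_t)$. Its factors commute with each other and with every $D_t$, and they do not increase the supremum norm. This proves the two closure properties.

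Let $g_d^{=\ell}$ be the degree-$\ell$ part in the orthogonal decomposition of $g_d$ [21, Chapter 8], and put $b_\ell=\sum_d\mathbb E(g_d^{=\ell})^2$. Then
$$M(h)=\sum_\ell(1-p)^{2\ell}b_\ell,\qquad I(h)=\sum_\ell\ell(1-p)^{2\ell}b_\ell,\qquad \sum_\ell b_\ell\le m'G^2.$$
The function $\ell e^{-2p\ell}$ is at most $1/p$, which gives the first bound. It decreases for $\ell\ge1/p$, so splitting the sum at $W$ gives the second. ∎

### C.3 Proof of Lemma 3

*Failures are rare.* At the start of a sweep, $M(h)\ge\zeta^2/2$, so
$$I(h)\le WM(h)+\zeta^2\le2WM(h).$$
By Lemma 2(a), the uncut sweep has expected length at most $4W\rho$. It exceeds $L$ with probability at most $\zeta$. The final mass is at least $\hat M/(2\zeta)$ with probability at most $2\zeta$. So each sweep fails with conditional probability at most $3\zeta$.

*A reference strategy.* Consider the strategy that, whenever possible, takes an allowed pivot $v$ maximizing $\|D_vh'\|_k$, where $h'$ is the current family. It makes each pivot simulated with probability $1/2$. It need not be efficient, since we use it only to bound $V$.

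Let $h_j$ and $h'_j$ be the families before and after the sweep with $j$ pivots. Take both to be zero if that sweep is not reached. Put
$$a_j=\mathbb E\|h_j\|_k,\qquad z_j=\mathbb E\|h'_j\|_0\qquad(0\le j<r).$$

After a sweep that does not fail, every derivative has mass at most $2M(h_j)/\rho$. By induction, derivatives after sweep $r-1$ have mass at most $(2/\rho)^rM(f)$. Accordingly, define $a_r=(2/\rho)^{r/2}\sqrt{M(f)}$.

A pivot excluded for small influence has $\|D_vh'_j\|_k\le\zeta$ by Lemma 1(a). On failure we use $\|h'_j\|_k\le2^j$. Simulated outcomes have the same distribution as real ones, so Lemma 1(b) and (c) give
$$a_j\le z_j+ka_{j+1}+(k+3\cdot2^j)\zeta.$$
Now $\sum_{j<r}k^j(k+3\cdot2^j)\le2K$ and $k^r(2/\rho)^{r/2}=\delta/\sqrt\mu$. Unrolling the recurrence yields
$$\|f\|_k\le\sum_{j<r}k^jz_j+2\delta+\delta\sqrt{M(f)/\mu}. \tag{3}$$

*From derivatives to rewards.* Since $f_d\ge0$,
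$$\big|\mathbb E[D_Sf_d\mid\psi]\big|=\Big|\sum_{A'\subseteq S}(-1)^{|A'|}\,\mathbb E[f_d\mid\psi\setminus A']\Big|\le\sum_{A'\subseteq S}\mathbb E[f_d\mid\psi\setminus A'].$$
Under the reference strategy, the law of $(S,\psi)$ does not depend on which pivots are simulated. Given $(S,\psi)$, the set $A$ is therefore a uniform subset of $S$.

Stop after sweep $j$, with a decision attaining $\|h'_j\|_0$. If forced to stop earlier, choose any decision. Rewards are nonnegative, so this earns at least $2^{-j}z_j$. Hence $z_j\le2^jV$, and the sum in (3) is at most $KV$. ∎

### C.4 Proofs of Theorem 4 and Corollary 5

Let $d^*(X)$ be the decision of an optimal $k$-test policy, and let $v_i$ be the expected value of the shortlist after $i$ rounds. Fix the history before round $i+1$.

Running the optimal policy on $\tilde X$ instead of $X$ changes its transcript with probability at most $kp=\delta$. Thus
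$$\|f\|_k\ge\mathbb E[e_{d^*(X)}(X)\mid\text{history}]-\delta.$$
Averaged over histories, the right side is at least $\mathrm{OPT}_k-v_i-\delta$. Also $\mathbb EM(f)\le\mu$, so $\mathbb E\sqrt{M(f)/\mu}\le1$.

By Lemma 3 and Appendix B, the round gains at least
$$\big(\|f\|_k-3\delta-\delta\sqrt{M(f)/\mu}\big)/K.$$
This also holds for a skipped round, where $\|f\|_k\le\zeta$. Therefore
$$v_{i+1}-v_i\ge(\mathrm{OPT}_k-v_i-5\delta)/K.$$
After $\lceil K\ln(1/\delta)\rceil$ rounds, the value is at least $\mathrm{OPT}_k-6\delta$. Estimation failures cost another $\delta$.

Each round performs at most $rL$ tests and lists at most one decision. Both totals are at most $\kappa^{O(1)}K^2\mu^{1/r}$. The choice of $r$ gives
$$K\le k^2e^{2\sqrt{\ln\mu\ln k}},\qquad \mu^{1/r}\le\max\big\{\kappa,\ e^{\sqrt{\ln\mu\ln k}}\big\}.$$
This proves Theorem 4.

For Corollary 5, apply the theorem with hidden state $X$ and utilities $U_d$. Evaluate every listed decision and choose the best. For DRD, repeat this until an evaluation certifies membership in a region. After any history, the conditional instance still has $\mathrm{OPT}_k=1$ and overlap at most $\mu$. Each repetition therefore succeeds with probability at least $1/2$. ∎

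### C.5 Proof of Theorem 6

In this proof set $\delta=\varepsilon/6$, $p=\delta/k$ and $\eta=\delta/(5k^2)$. Use a single noisy copy $\tilde X$ throughout, with utilities $\mathsf TU_d$. A policy on this instance has the same value on the original one, and the $k$-test optimum falls by at most $\delta$.

Choose $W=\kappa^{O(1)}$ with $W\ge1/p$ and $4mWe^{-2pW}\le1$. Put $L=\lceil4Wm^{1/3}/\eta^3\rceil$ and $q=kL$.

*The algorithm.* Maintain an incumbent $d_0$, initially arbitrary. Let $f_d=\mathsf TU_d-\mathsf TU_{d_0}$, restricted to the observations so far. This family is 1-smooth. A round has five steps.

1. Sweep $f$ at threshold $m^{1/3}$.
2. Choose an unobserved pivot $v$, or go directly to step 5.
3. Sweep $D_vf$ at threshold $\eta^2$, cutting off after $L$ tests. Let $\mathcal C$ consist of the decisions with $\mathbb E[(D_vf_d)^2\mid\psi]\ge\eta^2$.
4. Sweep $(f_d)_{d\in\mathcal C}$ at threshold $\eta^2$.
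5. Choose $d$ and sweep $f_d$ alone at threshold $(\eta/q)^2$. Make $d$ the incumbent if the conditional mean of $f_d$ is positive.

After step 1, $M(D_vf)\le m^{1/3}$. By Lemma 2, $I(D_vf)\le2Wm^{1/3}$, step 3 is cut off with probability at most $\eta$, and $\mathbb E|\mathcal C|\le2m^{1/3}/\eta^2$. The expected numbers of tests in steps 1, 3, 4 and 5 are at most
$$\frac{2m^{2/3}}p,\qquad L,\qquad \frac{4m^{1/3}}{p\eta^4},\qquad \frac{2q^2}{p\eta^2}.$$
Their sum is $m^{2/3}\kappa^{O(1)}$.

*Two-stage policies.* A $(j,b)$-policy performs at most $j$ tests, names $d$, performs at most $b$ further tests, and outputs $\chi\in\{0,1\}$. Let $P_{j,b}(h)$ be the maximum of $\mathbb E[\chi h_d]$ over such policies. Lemma 1(b) holds for $P_{j,b}$, with the same proof.

If all influences of $h$ are at most $\eta^2$, applying (2) to the first $j$ tests gives
$$P_{j,b}(h)\le P_{0,b}(h)+j\eta. \tag{4}$$

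Let $F(\psi)$ be the best expected gain of step 5 started at $\psi$. After its sweep of $f_d$, removing $q$ tests by (2) loses at most $q(\eta/q)$. A rule with no tests earns at most the positive part of the conditional mean. Hence
$$P_{0,q}(f|\psi)\le F(\psi)+\eta. \tag{5}$$

*The key inequality.* Condition on the outcome of step 1. Let $\Gamma$ be the best expected gain of steps 2–5. We claim that for $1\le j\le k$ and $b\le q$,
$$P_{j,b}(f)\le P_{j-1,b+L}(f)+\Gamma+(2k+4)\eta. \tag{6}$$

Take an optimal deterministic $(j,b)$-policy. If it names $d$ without testing, the claim is immediate. Otherwise let $v$ be its first test. Run step 3 with pivot $v$ on the same outcomes, obtaining $\mathcal C$. The value of the policy is
$$\mathbb E[\chi f_d\mathbf 1_{d\in\mathcal C}]+\mathbb E[\chi\,D_vf_d\,\mathbf 1_{d\notin\mathcal C}]+\mathbb E[\chi\,E_vf_d\,\mathbf 1_{d\notin\mathcal C}].$$

For the first term, condition on steps 3 and 4. Apply (4) to the family $(f_d\mathbf 1_{d\in\mathcal C})$, and then (5). The term is at most $\Gamma+(k+1)\eta$.

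For the second term, condition on step 3 and set $g_d=|D_vf_d|\mathbf 1_{d\notin\mathcal C}$. By the definition of $\mathcal C$, $\|g\|_0\le\eta$. An influence is half the expected squared change under resampling, so taking absolute values cannot increase it. If step 3 was not cut off, all influences of $g$ are at most $\eta^2$, and Lemma 1 gives $\|g\|_k\le(k+1)\eta$. The decision $d$ is named after at most $k$ tests, and $|D_vf_d|\le2$. Including the cutoff event, the term is at most $(k+3)\eta$.

The third term is the value of a $(j-1,b+L)$-policy. That policy uses one private sample in place of the outcome of $v$ throughout. After naming $d$, it also runs step 3 and outputs 0 if $d\in\mathcal C$. This proves (6).

*Conclusion.* Apply (6) $k$ times, starting from $P_{k,0}$, and then apply (5). Since step 2 may go directly to step 5,
$$P_{k,0}(f)\le(k+1)\Gamma+\big(k(2k+4)+1\big)\eta\le(k+1)\Gamma+\delta.$$

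The pivot, the decision and the final comparison can be chosen by three nested levels of polynomial-size simulation. Each loses at most $\eta$, and $3\eta\le\delta/(k+1)$. On average, $P_{k,0}(f)$ is at least the gap between the smoothed optimum and the incumbent's value. So each round gains at least $(\text{gap}-2\delta)/(k+1)$ in expectation.

After $\lceil(k+1)\ln(1/\delta)\rceil$ rounds, the value is at least $\mathrm{OPT}_k-4\delta$. Stop if the number of tests exceeds $1/\delta$ times the bound on its expectation. This loses at most $\delta$, and estimation failures lose at most another $\delta$. ∎

### C.6 Proof of Corollary 7

Put $\xi=\varepsilon/(B'+k)$. While some unobserved test satisfies
$$\mathbb E_{Z\mid\psi}\,\mathrm{TV}\big(\mathbb P[X_t\mid Z],\ \mathbb P[X_t\mid\psi]\big)>\xi,$$
perform it. By Pinsker's and Jensen's inequalities, each such test reduces the entropy of $Z$ by at least $2\xi^2$ in expectation. The expected number of these tests is therefore at most $H(Z)/(2\xi^2)$.

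Now construct an auxiliary model. Draw $X'$ from the product of the posterior marginals, and independently draw $Z$ from its posterior. Independently for each $t$, maximally couple $X'_t$ to an outcome $X_t\sim\mathbb P[X_t\mid Z]$. Finally, draw $Y$ given $(Z,X)$.

The triple $(Z,X,Y)$ has the true posterior law, and $(X',Y)$ is an instance of Section 2. For a policy run on $X'$, the event that it performs $t$ is independent of $(Z,X'_t,X_t)$. A policy with at most $b$ tests thus behaves differently on $X$ and $X'$ with probability at most $b\xi$.

Run the algorithm for the auxiliary model on the real outcomes. Transferring the benchmark and the algorithm between the two models loses at most $(k+B')\xi=\varepsilon$. ∎

### C.7 Proof of Theorem 8

By the PCP theorem [22], a 3SAT formula $\varphi$ has a nonadaptive verifier with perfect completeness and soundness $1/2$. It uses $O(a)$ random bits and makes $c_0=O(1)$ queries to a binary proof of length $2^a$, where $a=\Theta(\log|\varphi|)$. Choose an integer $c$ with $\gamma(2c+1)>1$, and put $\lambda=a^c$.

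*The instance.* Place the proof positions at the leaves of a binary tree of depth $a$. A *label* is a $\lambda$-bit string. There are two kinds of tests.

- For each internal node and each pair of labels, a *hash test* returns a uniform label.
- For each label, a *challenge test* returns random bits for $\lambda$ independent runs of the verifier.

A decision consists of a root label and $c_0\lambda$ lists, each containing $a$ pairs of labels. To evaluate it, perform the challenge test of its root label, obtaining $c_0\lambda$ proof positions. Follow each list from the root to the corresponding leaf. At each node, check that the hash test of the listed pair returns the node's label, and give the pair to its children. The first bit of the leaf label answers the query. The utility is 1 if all checks pass and all runs accept, and 0 otherwise.

Thus $w=1+c_0\lambda a$ and $\ln m=\Theta(a^{2c+1})$. Set $k=2^a$. For large $a$, both $k$ and $w$ are at most $\exp((\ln m)^\gamma)$. The instance has quasi-polynomial size.

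*Satisfiable formulas.* Label the leaves by a valid proof, hash upward, and perform the root's challenge test. This uses $k$ tests and yields a decision of utility 1.

*Unsatisfiable formulas.* Take an algorithm with the stated budget, and evaluate its shortlist. The total number of tests is at most some $Q=2^{o(\lambda)}$.

Call a hash outcome *stale* if it has already occurred as an argument or an outcome, counting the arguments of the current test. Some outcome is stale with probability at most $3Q^2/2^\lambda$.

Just before each challenge test, extract a proof as follows. Give its argument to the root. At each labeled node, find the first earlier hash test of that node that returned its label, if there is one, and give that test's arguments to the children. Read the first bits of the leaves, using 0 at unlabeled leaves. The challenge is independent of this proof, so all runs accept it with probability at most $2^{-\lambda}$.

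If no outcome is stale, every successful decision agrees with the proof extracted for its root. Indeed, suppose a label on one of its paths has occurred by the time of the challenge. The hash test returning that label must precede the challenge, and it is unique. So extraction uses the same pair, and both children's labels have also occurred. The claim follows by induction down the path.

The value is therefore at most $(3Q^2+Q)/2^\lambda=o(1)$. Simulating the algorithm would decide 3SAT in randomized quasi-polynomial time. ∎

### C.8 Proof of Theorem 9

Choose a multiple $s$ of 4 with $s\ge8$ and $s>20c$. Put
$$n=k^s,\qquad \alpha=s/2-1,\qquad \beta=s/2-2,\qquad Q=n^{1/4}.$$
These parameters satisfy the conditions of the conjecture.

Given a hypergraph, create one test per vertex, with outcome uniform in $\mathbb Z_{4Q}$. The decisions are the $m=n^s$ tuples of $s$ vertices. A decision has utility 1 if it lists an edge in increasing order and the outcomes on that edge sum to zero. Otherwise its utility is 0. The instance is $s$-checkable, and $\sqrt{\ln m\ln k}=\ln n$.

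*Dense case.* Some $k$ vertices span at least $k^{s/2-1}/s$ edges. Of any two distinct edges, each has a vertex outside the other, so their sums are independent and uniform. Test these $k$ vertices. By Chebyshev's inequality, no spanned edge has sum zero with probability at most $4Qs/k^{s/2-1}=o(1)$. Hence $\mathrm{OPT}_k=1-o(1)$.

*Random case.* The probability that some $Q$ vertices span at least $Q$ edges is at most
$$n^Q\big(Q^sn^{-s/2}\big)^Q\le n^{-Q}.$$
Assume there is no such set. An algorithm with the stated budget, followed by evaluation of its shortlist, performs at most $(s+1)(k\ln m)^cn^{1/5}\le Q$ tests for large $n$. It therefore observes all vertices of fewer than $Q$ edges. When the last vertex of an edge is tested, the sum is zero with conditional probability $1/(4Q)$. So the value is at most $1/4$.

In the dense case the algorithm has value at least $3/4-o(1)$. Estimating its value by simulation distinguishes the two cases in polynomial time, contradicting the conjecture. ∎
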